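\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short convergence analysis of stochastic first order methods\\ for composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of Necoara's convergence theorem for the stochastic proximal gradient and stochastic proximal point methods. The theorem says that, under a stochastic bounded gradient condition and quadratic functional growth, both methods with constant stepsize converge linearly up to a noise term. Its original proof rests on two descent recursions, obtained by two different arguments. We get both from one short computation, which uses only the subgradient inequality and a polarization identity. The computation keeps a square that the original proximal point argument discards. For the gradient method this square cancels the error due to the regularizer exactly, so no second argument is needed. The range of stepsizes and all constants are preserved. We also give a direct proof of the converse theorem, under weaker hypotheses.
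\end{abstract}

\section{Introduction}
Many problems in statistics, learning and control ask for the minimum of an expected loss plus an expected regularizer. When the expectations are too costly to evaluate, one uses stochastic first order (SFO) methods, which handle one sample per iteration. The stochastic proximal gradient (SPG) method takes a subgradient step on the sampled loss and then a proximal step on the sampled regularizer. The stochastic proximal point (SPP) method takes a proximal step on each of them.

Necoara \cite{Nec} analyzed both methods under one condition on the second moment of the stochastic subgradients, which allows smooth as well as non-smooth objectives. The main result is linear convergence, up to a noise term, for constant stepsize and quadratic functional growth \cite[Theorem 2.7]{Nec}. Nearly all the work lies in two descent recursions. The one for SPG \cite[Theorem 2.2]{Nec} is proved by expanding the iteration in terms of a stochastic gradient mapping, an argument that reappears in \cite[Lemma 5]{NecSin}. The one for SPP \cite[Theorem 2.4]{Nec} is proved from the strong convexity of the two proximal subproblems and two uses of Young's inequality. It is observed in \cite{Nec} that SPG is SPP with a linearized loss. However, the SPP recursion needs a bound $B_g$ on the subgradients of the regularizer and has an extra term in $B_g^2$, so it does not imply the SPG recursion.

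The closest other works are the following. Bertsekas \cite{Ber} treats explicit and proximal steps together, for bounded subgradients, by reading a proximal step as a subgradient step evaluated at its end point. We use this idea. Asi and Duchi \cite[Lemmas 3.3 and 3.4]{AsiDuc}, in the model-based framework also studied in \cite{DavDru}, bound the progress of a single proximal step on a lower model. With the linearized loss plus the regularizer as the model, theirs is the shortest earlier route to the SPG recursion that we know. It does not cover the two steps of SPP (see Remark \ref{rem}). Related linear rates for smooth losses are in \cite{CevVu,PatIro}, and a recent one-step bound for SPG, with the objective evaluated at the new iterate, is \cite[Lemma 3.1]{VaiAla}.

In this paper both recursions are read off from one inequality, Lemma \ref{lem}. Its ingredients are classical, and the convexity facts in it are those that underlie the SPP proof in \cite{Nec}. The simplification has two sources. First, we collect these facts into one inner product per half step and evaluate it by an identity, which replaces both the strong convexity estimate and Young's inequality. Second, this identity shows that the extra error of SPP is a difference of two squares, \emph{and the two squares are equal when the first half step is explicit}. Thus the separate analysis of SPG, together with the gradient mapping, is no longer needed.

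\medskip
\noindent\textit{Content}: The rest of this section fixes the problem and the assumptions and proves the one-step inequality. Section 2 deduces the descent recursion, the rates for constant stepsize and the converse theorem.

\subsection{Problem formulation}
Let $\xi$ be a random variable with values in $\Omega$, and let $f(\cdot,\xi)$ and $g(\cdot,\xi)$ be proper closed convex functions on $\rset^m$. The problem is:
\begin{equation}\label{prob}
F^*=\min_{x\in\rset^m}F(x),\qquad F(x)=\Exp{F(x,\xi)},\qquad F(x,\xi)=f(x,\xi)+g(x,\xi).
\end{equation}
For $x\in\dom F$, both terms are integrable and have subgradients $\nabla f(x,\xi)\in\partial f(x,\xi)$ and $\nabla g(x,\xi)\in\partial g(x,\xi)$, whose sum we denote by $\nabla F(x,\xi)$. All functions and subgradient selections are jointly measurable, and differentiability is not required. The proximal operator of a proper closed convex function $h$ is:
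\[
\prox_h(x)=\arg\min_{y\in\rset^m}\; h(y)+\tfrac12\|y-x\|^2 .
\]

\subsection{Main assumptions}
The optimal set $X^*$ of \eqref{prob} is taken nonempty and closed, and $\ox$ is the point of $X^*$ nearest to $x$. The two assumptions of \cite{Nec} are the following.

\begin{assumption}[Stochastic bounded gradient]\label{a1}
For some $L,B\ge0$:
\[
\Exp{\|\nabla F(x,\xi)\|^2}\le B^2+L\,(F(x)-F^*)\qquad\forall x\in\dom F.
\]
\end{assumption}

\begin{assumption}[Quadratic functional growth]\label{a2}
For some $\mu>0$:
\[
F(x)-F^*\ge\frac{\mu}{2}\|x-\ox\|^2\qquad\forall x\in\dom F.
\]
\end{assumption}

\noindent These conditions are applied at the iterates, which are therefore understood to lie in $\dom F$ almost surely. This is automatic when $F$ is finite everywhere. It is also automatic for SPG started in $\dom F$ when every $g(\cdot,\xi)$ has domain $\dom F$, as in projected stochastic gradient descent. The proofs in \cite{Nec} use the same convention tacitly. Without it, the right side of the recursion \eqref{desc} below would be $-\infty$ for small stepsizes.

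\subsection{Preliminaries}
We need two elementary facts. The first is the optimality condition of the proximal subproblem, see e.g. \cite[Theorem 6.39]{Beck}:
\begin{equation}\label{opt}
y=\prox_h(x)\quad\Longrightarrow\quad x-y\in\partial h(y).
\end{equation}
The second is the classical four-point polarization identity, in the form:
\begin{equation}\label{pol}
2\ip{x-y}{y-z+c}=\|x-z\|^2-\|y-z\|^2+\|c\|^2-\|x-y-c\|^2 .
\end{equation}
To check it, put $d=x-y$ and expand $\|d+(y-z)\|^2$ and $\|d-c\|^2$. The next lemma describes one iteration of either method, with the stepsize absorbed into the functions.

\begin{lemma}\label{lem}
Let $\varphi,\psi$ be proper closed convex functions, $\Phi=\varphi+\psi$, $u\in\partial\varphi(x)$ and $v\in\partial\psi(x)$. Let $y$ be either $x-u$ or $\prox_\varphi(x)$, and let $p=\prox_\psi(y)$. Then, for all $z\in\dom\Phi$:
\begin{equation}\label{step}
\|p-z\|^2\le\|x-z\|^2-2\big(\Phi(x)-\Phi(z)\big)+\|u+v\|^2+\Big[\|v\|^2-\|x-y-u-v\|^2\Big].
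\end{equation}
\end{lemma}

\begin{proof}
We have:
\begin{align*}
\varphi(x)-\varphi(z)&\le\ip{u}{x-y}+\ip{x-y}{y-z},\\
\psi(x)-\psi(z)&\le\ip{v}{x-p}+\ip{y-p}{p-z}.
\end{align*}
Indeed, by \eqref{opt}, the second line is the sum of the subgradient inequalities for $\psi(x)-\psi(p)$ and $\psi(p)-\psi(z)$. The first line holds for the same reason if $y=\prox_\varphi(x)$, while for $y=x-u$ its right side is just $\ip{u}{x-z}$. Add the two lines, split $x-p=(x-y)+(y-p)$, and apply \eqref{pol} to each inner product:
\begin{align*}
2\big(\Phi(x)-\Phi(z)\big)&\le 2\ip{x-y}{y-z+u+v}+2\ip{y-p}{p-z+v}\\
&=\|x-z\|^2-\|y-z\|^2+\|u+v\|^2-\|x-y-u-v\|^2\\
&\quad+\|y-z\|^2-\|p-z\|^2+\|v\|^2-\|y-p-v\|^2 .
\end{align*}
Dropping the last term gives \eqref{step}.
\end{proof}

\section{Stochastic first order methods}
Throughout this section $x_0$ is a fixed starting point, $\xi_0,\xi_1,\dots$ are independent copies of $\xi$, and $\gamma_t>0$ are deterministic stepsizes. We write $\E_t$ for the expectation given $\xi_0,\dots,\xi_{t-1}$, and $R_t^2=\Exp{\|x_t-\ox_t\|^2}$.

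\subsection{Stochastic proximal gradient (SPG) and proximal point (SPP)}
The two methods differ only in their first half step.

\begin{algorithm}
For $t\ge0$ compute:
\[
x_{t+1/2}=\begin{cases}x_t-\gamma_t\nabla f(x_t,\xi_t)&\text{for SPG},\\[2pt] \prox_{\gamma_tf(\cdot,\xi_t)}(x_t)&\text{for SPP},\end{cases}
\qquad\qquad x_{t+1}=\prox_{\gamma_tg(\cdot,\xi_t)}(x_{t+1/2}).
\]
\end{algorithm}

\noindent (In \cite[Algorithm 2.3]{Nec} the last step of SPP is printed as $\prox_{\gamma_t g}$. The surrounding text and the proof there use $g(\cdot,\xi_t)$, as we do.) The following statement contains both Theorem 2.2 and Theorem 2.4 of \cite{Nec}.

\begin{theorem}[Descent property]\label{th:desc}
Let Assumption \ref{a1} hold. For SPG set $\cB^2=B^2$. For SPP assume also that $\Exp{\|\nabla g(x,\xi)\|^2}\le B_g^2$ on $\dom F$, and set $\cB^2=B^2+B_g^2$. Then, for every $t\ge0$ and every $\gamma_t>0$, almost surely:
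\begin{equation}\label{cond}
\E_t\|x_{t+1}-\ox_{t+1}\|^2\le\|x_t-\ox_t\|^2-\gamma_t(2-\gamma_tL)\,(F(x_t)-F^*)+\gamma_t^2\cB^2 .
\end{equation}
Hence, whenever the right side is defined:
\begin{equation}\label{desc}
R_{t+1}^2\le R_t^2-\gamma_t(2-\gamma_tL)\,\Exp{F(x_t)-F^*}+\gamma_t^2\cB^2 .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} with $x=x_t$, $z=\ox_t$ and
\[
\varphi=\gamma_tf(\cdot,\xi_t),\qquad\psi=\gamma_tg(\cdot,\xi_t),\qquad u=\gamma_t\nabla f(x_t,\xi_t),\qquad v=\gamma_t\nabla g(x_t,\xi_t),
\]
so that $y=x_{t+1/2}$ and $p=x_{t+1}$. For SPG the bracket in \eqref{step} is zero, because $x-y-u=0$. For SPP it is at most $\|v\|^2$. Since $\|x_{t+1}-\ox_{t+1}\|\le\|x_{t+1}-\ox_t\|$ and $\xi_t$ is independent of the past, we get:
\[
\E_t\|x_{t+1}-\ox_{t+1}\|^2\le\|x_t-\ox_t\|^2-2\gamma_t(F(x_t)-F^*)+\gamma_t^2\,\E_t\|\nabla F(x_t,\xi_t)\|^2+\gamma_t^2(\cB^2-B^2).
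\]
Assumption \ref{a1} now gives \eqref{cond}, and \eqref{desc} is its expectation.
\end{proof}

\begin{remark}\label{rem}
The term $B_g^2$ cannot be removed for SPP. On $\rset$ take the deterministic functions $f(x)=ax^2/2-x$ and $g(x)=x$ with $a>0$, so that $B=0$, $L=2a$ and $B_g=1$. From the minimizer $x_0=0$, SPP with stepsize $\gamma$ moves to $x_1=-\gamma^2a/(1+\gamma a)\ne0$. So SPP does not satisfy the one-step bound of \cite[Lemma 3.4]{AsiDuc}, which would force $x_1=0$. Moreover, $x_1^2\to\gamma^2B_g^2$ as $a\to\infty$, so the coefficient of $B_g^2$ in Theorem \ref{th:desc} is the best possible.
\end{remark}

\subsection{Convergence rates for stochastic first order methods}
For the two rates below the stepsize is constant, $\gamma_t=\gamma\in(0,2/L)$, where $2/0=\infty$. Then \eqref{cond} shows by induction that all terms of \eqref{desc} are finite. Without a growth condition, the usual telescoping argument yields \cite[Theorem 2.5]{Nec}.

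\begin{theorem}[Sublinear convergence with constant stepsize]\label{th:sub}
Under the hypotheses of Theorem \ref{th:desc}, with $\gamma_t=\gamma\in(0,2/L)$, the average $\hat x_T=\frac1T\sum_{t=0}^{T-1}x_t$ satisfies:
\[
\Exp{F(\hat x_T)-F^*}\le\frac{R_0^2}{T\gamma(2-\gamma L)}+\frac{\gamma\cB^2}{2-\gamma L}\qquad\forall T\ge1 .
\]
The bound is $\mathcal O(1/T)$ if $\cB=0$. It is at most $2R_0\cB/\sqrt T$ if $T\cB^2>R_0^2L^2$ and $\gamma=R_0/(\cB\sqrt T)$.
\end{theorem}

\begin{proof}
Sum \eqref{desc} over $t<T$ and use the convexity of $F$. For the last claim, note that the given stepsize has $2-\gamma L\ge1$.
\end{proof}

\noindent With quadratic growth we obtain the main theorem. Statements (i)--(iii) below are the assertions of \cite[Theorem 2.7]{Nec}, and they are all instances of the single bound \eqref{lin}.

\begin{theorem}[Sufficient conditions for linear convergence]\label{th:lin}
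Let the hypotheses of Theorem \ref{th:desc} and Assumption \ref{a2} hold, with $\gamma_t=\gamma\in(0,2/L)$. Put $q=1-\mu\gamma+\mu L\gamma^2/2$ and $\rho=\max(q,0)$. Then $\rho<1$ and, for both SPG and SPP:
\begin{equation}\label{lin}
\Exp{\|x_t-\ox_t\|^2}\le\rho^{\,t}R_0^2+\frac{\gamma^2\cB^2}{1-\rho}\qquad\forall t\ge1 .
\end{equation}
In particular, for $t\geq 1$:
\begin{itemize}
\item[(i)] if $q>-1$, then $R_t^2\le|q|^tR_0^2+\gamma^2\cB^2/(1-|q|)$, which is pure linear convergence when $\cB=0$;
\item[(ii)] if $q\le-1$, then $R_t^2\le\gamma^2\cB^2$;
\item[(iii)] if $\mu<4L$ or $\gamma<2/\mu$, then $|q|<1$, so that (i) applies.
\end{itemize}
\end{theorem}

\begin{proof}
We have $q=1-\frac{\mu}{2}\gamma(2-\gamma L)<1$. By \eqref{desc} and Assumption \ref{a2}:
\[
R_{t+1}^2\le qR_t^2+\gamma^2\cB^2\le\rho R_t^2+\gamma^2\cB^2 .
\]
Iterating and summing the geometric series gives \eqref{lin}. In case (i) $\rho\le|q|<1$, and in case (ii) $\rho=0$. Finally, (iii) follows from $\gamma(2-\gamma L)\le\min(1/L,\,2\gamma)$.
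\end{proof}

\noindent We end with the converse, \cite[Theorem 2.8]{Nec}; an earlier necessary condition of this kind is in \cite{CevVu}. The converse concerns $g\equiv0$ and smooth losses, where smoothness means, as in the proof in \cite{Nec}, that every $\nabla f(\cdot,\xi)$ is $L_f$-Lipschitz. It deduces $B=0$ from three hypotheses: quadratic growth, a contraction $\E_t\|x_{t+1}-\ox_{t+1}\|^2\le\theta\|x_t-\ox_t\|^2$ with $\theta<1$, and $\ox_t=\ox_0$ for all $t$. The last two imply $x_t\to\ox_0$ in probability, and this consequence alone suffices. The reason is the familiar one that noise at the solution prevents a constant stepsize method from settling there.

\begin{theorem}[Necessary conditions for linear convergence]\label{th:nec}
Let $g\equiv0$ and let every $f(\cdot,\xi)$ have an $L_f$-Lipschitz gradient. Suppose that the SPG or SPP iterates with a constant stepsize $\gamma>0$ converge in probability to a deterministic point $x^*\in X^*$. Then $x^*$ minimizes $f(\cdot,\xi)$ almost surely, and Assumption \ref{a1} holds with $B=0$ and $L=2L_f$.
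\end{theorem}

\begin{proof}
We have $x_t-x_{t+1}=\gamma\nabla f(w_t,\xi_t)$, where $w_t=x_t$ for SPG and, by \eqref{opt}, $w_t=x_{t+1}$ for SPP. Therefore:
\[
\|\nabla f(x^*,\xi_t)\|\le\gamma^{-1}\|x_t-x_{t+1}\|+L_f\|w_t-x^*\| .
\]
The right side tends to zero in probability, while the law of the left side does not depend on $t$. Hence, almost surely, $\nabla f(x^*,\xi)=0$ and $x^*$ minimizes $f(\cdot,\xi)$. The standard quadratic upper bound for a function with Lipschitz gradient then gives:
\[
f(x^*,\xi)\le f\big(x-L_f^{-1}\nabla f(x,\xi),\,\xi\big)\le f(x,\xi)-\frac{1}{2L_f}\|\nabla f(x,\xi)\|^2 .
\]
Taking expectations, $\Exp{\|\nabla f(x,\xi)\|^2}\le2L_f(F(x)-F^*)$.
\end{proof}

\medskip
\noindent\textbf{Conclusions}: One deterministic inequality, \eqref{step}, gives the descent recursions of SPG and SPP, and with them the linear convergence theorem of \cite{Nec} with its original constants. The two methods differ only in a bracket that vanishes for SPG and is bounded by the squared regularizer subgradient for SPP. We have not revisited the variable stepsize and restarted schemes of \cite{Nec}. Their analysis uses the two methods only through \eqref{desc}, so Theorem \ref{th:desc} can serve as its starting point as well.

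\begin{thebibliography}{9}

\bibitem{AsiDuc} H. Asi and J.C. Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim., 29(3), 2257--2290, 2019. Lemma numbers refer to arXiv:1810.05633.

\bibitem{Beck} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.

\bibitem{Ber} D.P. Bertsekas, \emph{Incremental proximal methods for large scale convex optimization}, Math. Program., 129(2), 163--195, 2011.

\bibitem{CevVu} V. Cevher and B.C. V\~u, \emph{On the linear convergence of the stochastic gradient method with constant step-size}, arXiv:1712.01906, 2017.

\bibitem{DavDru} D. Davis and D. Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim., 29(1), 207--239, 2019.

\bibitem{Nec} I. Necoara, \emph{General convergence analysis of stochastic first order methods for composite optimization}, arXiv:2003.01666, 2020.

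\bibitem{NecSin} I. Necoara and N.K. Singh, \emph{Stochastic subgradient projection methods for composite optimization with functional constraints}, arXiv:2204.08204, 2022.

\bibitem{PatIro} A. Patrascu and P. Irofti, \emph{Stochastic proximal splitting algorithm for composite minimization}, arXiv:1912.02039, 2019.

\bibitem{VaiAla} K.K.T. Vaidyan, A. Alacaoglu and M.P. Friedlander, \emph{Last-iterate convergence of stochastic gradient methods for unbounded problems}, arXiv:2611.07334, 2026.

\end{thebibliography}

\end{document}
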